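\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{The Energy of Approaching Capacity in Three-Dimensional Coding Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encoders and decoders are studied in the three-dimensional information-friction model, with constant-memory nodes and a schedule fixed in advance. It is shown that for every discrete memoryless channel and every $\mu>2$ there are constants $K,\kappa$ with the following property. Whenever $n\ge K\delta^{-\mu}\ln(n/p)$, some code of length $n$, with rate within $\delta$ of capacity and block error probability at most $p$, can be encoded and decoded with $O\left(n\ln^{1/3}(n/p)+n\ln^{\kappa}(1/\delta)\right)$ bit-meters. On the binary erasure channel the second term is absent. The first term is necessary at rates bounded away from zero if some channel output is reachable from every input. On such channels the cube-root law of Blake and Kschischang is therefore attained by capacity-achieving codes. On the erasure channel, the least energy per bit is $\Theta\left(\ln^{1/3}\frac{1}{\delta p}\right)$ for small $\delta$ and $p$.
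\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} basic question about coding circuits is how much energy they must spend to operate near channel capacity. In Grover's information-friction model \cite{Grover}, energy is measured in bit-meters, the total distance travelled by all bits during a computation. Blake and Kschischang \cite{BK} carried this model into three dimensions and proved that decoding with block error probability $p$ takes $\Omega(\ln^{1/3}(1/p))$ bit-meters per bit.

That bound does not involve the gap $\delta$ to capacity, and there is reason to expect it to be loose when $\delta$ is small. The block length must then be of order at least $\delta^{-2}$ \cite{PPV}. A circuit that moves a constant fraction of its bits across such a block spends a power of $1/\delta$ on each bit.

We show that this cost can be avoided. Fix a discrete memoryless channel (DMC) of capacity $C$ and any $\mu>2$. For all $n\ge K\delta^{-\mu}\ln(n/p)$ we construct codes of length $n$, rate at least $C-\delta$ and error probability at most $p$ whose encoders and decoders have energy
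\begin{equation}
\beta\le Kn\left(\ln^{1/3}\frac{n}{p}+\ln^{\kappa}\frac{1}{\delta}\right).\label{eq:main}
\end{equation}
The constants $K$ and $\kappa$ depend only on the channel and on $\mu$. The exponent $\mu$ cannot be taken below $2$ on channels of positive dispersion. Nodes have constant memory, so all arithmetic is included in (\ref{eq:main}).

If some output symbol is reachable from every input, the method of \cite{Grover,BK} shows that the first term is necessary. The least energy is then $\Theta(n\ln^{1/3}(n/p))$, \emph{with constants independent of the gap}, as soon as $\ln(n/p)\ge\ln^{3\kappa}(1/\delta)$. On the binary erasure channel (BEC), the channel studied in \cite{BK}, this last condition is not needed. Optimizing over $n$ there gives an energy per bit of
\[
\Theta\left(\left(\ln\frac1\delta+\ln\frac1p\right)^{1/3}\right)
\]
for small $\delta$ and $p$. It is also asked in \cite{BK} whether the planar lower bound can be met with polynomially small error probability. We answer the three-dimensional form of that question: energy $O(n\ln^{1/3}n)$ suffices on every DMC, at rates tending to capacity.

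The reason is geometric. The information received in a block of $N$ symbols fluctuates by about $N^{1/2}$ bits, while the block has diameter $N^{1/3}$. If only the fluctuating part is sent across the block, this scale costs about $N^{-1/6}$ per symbol, and the sum over all scales converges. We realize this with pruned polar codes. The main difficulty is to lose only a constant factor at the smallest scale that matters, $N\approx\ln(n/p)$.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:model} gives the model and the lemmas. Sections~\ref{sec:bec} and~\ref{sec:dmc} construct circuits for the erasure channel and for general channels. Section~\ref{sec:main} deduces the main theorem and the matching lower bound. Limitations and open problems are in Sections~\ref{sec:limits} and~\ref{sec:future}.

\emph{Notation:} Entropies are in bits, $h_2$ is the binary entropy function, and $|w|$ is Hamming weight. Constants hidden by $O$, $\Omega$ and $\Theta$ depend only on the channel and on $\mu$. We assume $C>0$, and error probabilities are for a uniform message. We fix exponents
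\[
\max\{1/3,\,1/\mu\}<\tau<\sigma<\rho<1/2 .
\]

\section{Prior Related Work: Energy Bounds for Good Encoders and Decoders}\label{sec:prior}

Lower bounds for coding circuits in Thompson's planar model \cite{Thompson} go back to El Gamal, Greene and Pang \cite{EGP} and to Grover, Goldsmith and Sahai \cite{GGS}. In \cite{BK15} the planar energy per bit is shown to grow at least as $\sqrt{\ln n}$, and hence as $\sqrt{\ln(1/\delta)}$. Bit-meters bounds are given in \cite{Grover} for two dimensions and in \cite{BK} for three. Our Theorem~\ref{thm:lower} is a combination of these arguments. The new results of this paper are the upper bounds.

For particular code families, the known costs near capacity are much larger than these general bounds. See \cite{BKldpc} for low-density parity-check decoders, and \cite{BKpolar} for polar codes, where the planar bounds are polynomial in $1/\delta$. The closest upper bound is due to Blake \cite{Blake26}, who places decoders for expander-based codes on two- and three-dimensional meshes. For a suitably chosen binary symmetric channel they meet the energy lower bounds up to factors polylogarithmic in $n$. That work also controls latency, which we do not, but it does not address rates approaching capacity.

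We build on Ar{\i}kan's polar codes \cite{Arikan}. Large kernels were shown to approach block length $\delta^{-2}$ by Fazeli, Hassani, Mondelli and Vardy on the BEC \cite{FHMV}, by Guruswami, Riazanov and Ye on symmetric channels \cite{GRY}, and by Wang and Duursma on all DMCs \cite{WD}. The last two papers choose a kernel separately for each synthetic channel, following Ye and Barg \cite{YB}. Lemma~\ref{lem:kernel} belongs to this line of work and uses its random-coding and minimum-distance ideas. We need a version that loses only a constant factor, uniformly in the kernel size. Pruning the polarization tree to reduce the number of operations was analyzed in \cite{WDprune}.

In Section~\ref{sec:dmc} we also use Gallager's mapping for nonuniform inputs \cite{Gallager}. The second decoding phase there is modelled on the generalized concatenation of Blokh and Zyablov \cite{BZ}.

\section{Information-Friction Model}\label{sec:model}

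\subsection{Circuit Model}

We use the model of \cite{BK}, with the fixed message lengths of \cite{Grover}.
\begin{itemize}
\item A circuit is a finite set of nodes at distinct points of $\mathbb{Z}^3$. Each node has a constant number of one-bit memory cells.
\item Each node receives at most one input symbol at the start and delivers at most one output symbol at the end.
\item A computation is a sequence of steps. In each step one node sends a bit, computed from its memory, to another node, and both may update their memories. The senders, receivers and functions are fixed in advance.
\item The \emph{energy} $\beta$ is the sum, over all steps, of the Euclidean distance from sender to receiver.
\end{itemize}
Replacing every node by a cube of constant size changes our upper bounds by a constant factor. In constructions we therefore allow $O(1)$ inputs and outputs per node.

We number the nodes along a three-dimensional Hilbert curve \cite{Sagan}. Consecutive nodes are adjacent, and each aligned run of $8^j$ nodes fills a cube of side $2^j$. Hence nodes $i$ and $i'$ are at distance $O(|i-i'|^{1/3})$. An \emph{interval} is a set of consecutively numbered nodes, and an \emph{$N$-block} is an interval $\{jN+1,\dots,(j+1)N\}$. We identify the $i$th channel use with the $i$th node.

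\begin{lem}\label{lem:layout}
\begin{enumerate}
\item[(a)] Moving $b$ bits within an interval of length $L$ costs $O(bL^{1/3})$.
\item[(b)] A Boolean circuit of size $S$, whose $b\le S$ inputs and outputs lie in an interval of length $L$, can be evaluated at cost $O(bL^{1/3}+S^{4/3})$.
\item[(c)] Suppose that each of $N_1,N_2,\dots$ divides the next, and that every $N_i$-block needs $b_i$ cells inside itself. If $\sum_i b_i/N_i=O(1)$, then $O(1)$ cells per node suffice.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part (a) is immediate. For (b), reserve a few scratch cells at every node. Copy the inputs to $S$ consecutive nodes starting in the interval, evaluate one gate per node, and copy the outputs back. Evaluations take place one after another, so they share the scratch cells. For (c), serve the smaller blocks first. Once the $N_i$-blocks have been served, each has used $N_i\sum_{j\le i}b_j/N_j$ cells.
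\end{IEEEproof}

\subsection{Definitions and Lemmas}

\begin{defn}
A \emph{source} is a pair $V=(B,Y)$ consisting of a random bit $B$ and finite-valued side information $Y$. We put
\[
H(V)=H(B\mid Y),\qquad h(V)=\min\{H(V),1-H(V)\},\qquad \Phi(V)=\left(\ln\frac1{h(V)}\right)^{-\rho},
\]
with $\Phi(V)=0$ if $h(V)=0$. A \emph{kernel} of size $\ell$ is an invertible binary $\ell\times\ell$ matrix $G$. Given $\ell$ independent copies of $V$, let $U^\ell=GB^\ell$. The \emph{children} of $V$ are the sources $V_i=(U_i,(Y^\ell,U^{i-1}))$, $1\le i\le\ell$.
\end{defn}

By the chain rule,
\begin{equation}
\sum_{i}H(V_i)=\ell H(V).\label{eq:chain}
\end{equation}

\begin{lem}\label{lem:kernel}
There is a constant $c_\rho$, depending only on $\rho$, such that every source $V$ has, for every $\ell\ge2$, a kernel of size $\ell$ with
\[
\frac1\ell\sum_{i=1}^{\ell}\Phi(V_i)\le c_\rho\,\ell^{-\rho}\,\Phi(V).
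\]
\end{lem}
\begin{IEEEproof}
Write $H,h$ for the parameters of $V$ and $H_i,h_i$ for those of $V_i$. By (\ref{eq:chain}), $h_i\le\min\{\ell h,1/2\}$ for every kernel. We may thus assume $h>0$, and we have $\ln(1/h)\le(1+\log_2\ell)\ln(1/h_i)$. This gives
\begin{equation}
\Phi(V_i)\le(1+\log_2\ell)\,\Phi(V),\label{eq:crude}
\end{equation}
which settles bounded $\ell$. Let $\ell$ be large, and put $u_i=|i/\ell-H|$. Call $i$ \emph{central} if $u_i\le\ell^{-1/2}\ln\ell$. By (\ref{eq:crude}), the central indices contribute $O(\ell^{-1/2}\ln^2\ell)\Phi(V)=O(\ell^{-\rho})\Phi(V)$ to the average.

\emph{Choice of the kernel.} Let $G$ be a uniformly random kernel and $G_j$ its first $j$ rows. Put $F_j=H(G_jB^\ell\mid Y^\ell)$, a function of $G$. Then
\[
1-H_i\le i-F_i,\qquad H_i\le\ell H-F_{i-1}.
\]
Let $S=-\log_2P(B^\ell\mid Y^\ell)$, so that $\E S=\ell H$. A nonzero vector lies in the null space of $G_j$ with probability at most $2^{-j}$. Jensen's inequality, applied as in \cite{Hayashi}, gives $\E_GF_j\ge\E[-\log_2(2^{-S}+2^{-j})]$. Therefore
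\begin{equation}
\E_G[j-F_j]\le\E\log_2(1+2^{j-S}),\qquad \E_G[\ell H-F_j]\le\E\log_2(1+2^{S-j}).\label{eq:jensen}
\end{equation}
The variable $\iota=-\log_2P(B\mid Y)$ is nonnegative and satisfies $\E2^{\iota}\le2$. Taylor's theorem then gives $\E2^{s\iota}\le2^{sH+cs^2}$ for $|s|\le1/2$, with an absolute constant $c\ge1$.

For noncentral $i<\ell H$ use the first bound in (\ref{eq:jensen}) with $j=i$. For noncentral $i>\ell H$ use the second with $j=i-1$. In both cases apply $\ln(1+y)\le y^s/s$ with $s=|j/\ell-H|/(2c)$. The result is $\E_Gh_i\le O(\ell)e^{-\Omega(u_i^2\ell)}$. Since $u_i^2\ell\ge\ln^2\ell$, Markov's inequality and a union bound show that, with probability at least $3/4$,
\begin{equation}
\ln(1/h_i)=\Omega(u_i^2\ell)\quad\text{for all noncentral }i.\label{eq:moderate}
\end{equation}

The null space of $G_j$ and the row space of $G_{\ell-j}$ are uniformly distributed subspaces of codimension $j$. Because $h_2(y)\le2\sqrt y$, at most $2^{j/2}$ vectors have weight at most $j^2/(16\ell)$. So, except with probability $2\sum_{j\ge\sqrt\ell}2^{-j/2}<1/2$, both spaces have minimum distance greater than $j^2/(16\ell)$ for every $j\ge\sqrt\ell$. Fix a kernel with this property that also satisfies (\ref{eq:moderate}).

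\emph{A stronger bound for small $h$.} Suppose $h\le h_0$, a small absolute constant. Let $i$ be noncentral with $u_i\ge h^{1/10}$. Put $d=u_i^2\ell/64$ and $q=P(B=1\mid Y)$.

If $H=h$, then $i-1\ge u_i\ell/2$, so the null space $\mathcal K$ of $G_{i-1}$ has distance greater than $d$. Using $\ln(1+y)\le2\sqrt y$ and the subadditivity of the square root,
\[
\ell H-F_{i-1}=\E\log_2\sum_{w\in\mathcal K}\frac{P(B^\ell+w\mid Y^\ell)}{P(B^\ell\mid Y^\ell)}\le3\sum_{0\ne w\in\mathcal K}Z^{|w|},
\]
where $Z=2\E\sqrt{q(1-q)}$. Since $4q(1-q)\le h_2(q)$, we have $Z\le\sqrt h$.

If $1-H=h$, then $\ell-i\ge u_i\ell$, so the row space $\mathcal R$ of $G_i$ has distance greater than $d$. Bounding relative entropy by $\chi^2$-divergence and using Parseval's identity,
\[
i-F_i\le\frac1{\ln2}\sum_{0\ne w\in\mathcal R}T^{|w|},
\]
where $T=\E(1-2q)^2$. By Pinsker's inequality, $T\le2h\le\sqrt h$.

In either case, for $h_0$ small enough,
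\[
h_i\le3\sum_{j>d}\binom\ell j h^{j/2}\le3\sum_{j>d}\left(64e\,h^{3/10}\right)^j\le h^{d/4}.
\]
Consequently
\begin{equation}
\Phi(V_i)=O\left((u_i^2\ell)^{-\rho}\right)\Phi(V).\label{eq:strong}
\end{equation}

\emph{Summation.} Since $2\rho<1$, comparison with an integral gives
\[
\frac1\ell\sum_{i\text{ noncentral},\ u_i\le u}(u_i^2\ell)^{-\rho}=O\left(\ell^{-\rho}u^{1-2\rho}\right).
\]
If $h>h_0$, then $\Phi(V)=\Omega(1)$, and (\ref{eq:moderate}) with $u=1$ finishes the proof. If $h\le h_0$, then by (\ref{eq:moderate}) the noncentral indices with $u_i<h^{1/10}$ contribute $O(\ell^{-\rho}h^{(1-2\rho)/10})=O(\ell^{-\rho})\Phi(V)$. By (\ref{eq:strong}), so do the others.
\end{IEEEproof}

From now on, $\ell$ is a fixed power of two with $c_\rho\ell^{-\rho}\le\ell^{-\sigma}$, and every kernel is chosen by Lemma~\ref{lem:kernel}.

\begin{defn}
A \emph{tree} is obtained from a root source by repeatedly splitting a vertex into its children. The \emph{size} $N_v$ of a vertex $v$ is the product of the kernel sizes at its proper ancestors, and its \emph{mass} is $1/N_v$. Take $n$ independent copies of the root, where every $N_v$ divides $n$. Their bits form the \emph{column} of the root. The columns of the children of $v$ are obtained by applying the kernel of $v$ to consecutive groups of entries in the column of $v$.
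\end{defn}

Thus $v$ has one entry in each $N_v$-block, and we store anything concerning that entry inside that block. The leaf columns together are an invertible linear function of the root column. By (\ref{eq:chain}),
\begin{equation}
\sum_{\text{leaves }v}\frac{1-H(v)}{N_v}=1-H(\text{root}).\label{eq:conserve}
\end{equation}

\emph{Successive cancellation} \cite{Arikan} traverses the tree depth first, from left to right. The \emph{estimate} of an entry is its posterior probability of being $1$, possibly rounded. It is computed from the estimates of the parent entries in its group and the values already assigned to earlier siblings. At a leaf, values are assigned to the whole column. When all children of a vertex have been assigned, the inverse kernel assigns the vertex itself.

The \emph{decision} for an entry is the value favoured by its estimate. The \emph{genie-aided decision} is the one obtained when all earlier assignments are correct. It depends only on the source copies in the entry's block, so genie-aided errors in disjoint blocks are independent.

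We next give two ways of repairing a small number of errors. The first will be used only on short blocks, where polynomial cost is acceptable.

\begin{lem}\label{lem:expander}
For all positive integers $m,t$ there is a binary matrix with $m$ columns and $O(t\ln(2+m/t))$ rows such that a circuit of size polynomial in $m$ recovers every vector of weight at most $t$ from its syndrome.
\end{lem}
\begin{IEEEproof}
This is the expander code of \cite{SS}. If $m\le2t$, use the identity. Otherwise take a bipartite graph with $m$ left vertices of some degree $d$ and $O(t\ln(2+m/t))$ right vertices, in which each set $A$ of at most $2t$ left vertices has at least $4d|A|/5$ neighbours. Random graphs have this property \cite[Ch.~13]{FR}. A nonempty error set $A$ of size at most $2t$ violates more than $d|A|/2$ checks, so some bit flip reduces the number of violated checks. Make such flips repeatedly. The number starts at no more than $dt$, so the error set never reaches size $2t$, and it is empty after at most $dt$ flips.
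\end{IEEEproof}

The second is a Reed--Solomon code. Its cost per bit depends on the number of errors corrected and not on the length of the code.

\begin{lem}\label{lem:rs}
Let $\nu\ge4$ be an integer and $t\ge\nu^{50}$ a power of two. Consider words of $w$ bits stored in consecutive intervals of length $L$, where $\nu\le w=O(L)$.
\begin{enumerate}
\item[(a)] A list of $m<2^\nu$ words has a \emph{sketch} of $O(w\min\{m,t\})$ bits, such that the list can be recovered from the sketch and any copy with at most $t$ wrong words. Computing the sketch and recovering the list each cost $O(mw(tL)^{1/3})$.
\item[(b)] If $3t<2^\nu$, then $t$ words can be encoded as $3t$ words, and recovered after at most $t$ of these are altered, at cost $O(tw(tL)^{1/3})$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\mathbb F$ be the field with $2^\nu$ elements and $\alpha$ a primitive element. Multiplication and inversion have circuits of size $O(\nu^2)$ and $O(\nu^3)$. Apart from moving their operands, they therefore cost $O(\nu^{8/3})$ and $O(\nu^4)$. We first perform three tasks on polynomials of degree $O(t)$, each within $O(t\nu)$ consecutive nodes and at cost $O((t\nu)^{4/3})$.

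\emph{Multiplication.} Toom's method \cite{Toom} cuts polynomials of length $u$ into eight parts, evaluates at fifteen points of $\mathbb F$, multiplies recursively, and interpolates. We perform the recursive calls in turn, copying the operands of each into one interval of length $O(u\nu/8)$. The total space is $O(u\nu)$, and the cost obeys
\[
P(u)\le15P(u/8)+O\left((u\nu)^{4/3}+u\nu^{8/3}\right).
\]
As $15<8^{4/3}$ and $\log_815<1.303$, we get $P(u)=O((u\nu)^{4/3}+u^{1.303}\nu^{8/3})$. For $u=O(t)$ this is $O((t\nu)^{4/3})$, because $t\ge\nu^{50}$.

\emph{Evaluation at $O(t)$ points in geometric progression.} The identity $ij=\binom{i+j}2-\binom i2-\binom j2$ reduces this to one polynomial multiplication and $O(t)$ multiplications by constants \cite{Bluestein}.

\emph{The error locator.} Let $S(X)$ be a syndrome polynomial with $2t$ coefficients. We use the recursive form of the Berlekamp--Massey algorithm \cite{Blahut}. Each of the $2t$ iterations multiplies a pair of polynomials $(\Gamma,\Gamma^*)$ by a $2\times2$ matrix with entries of degree at most one. That matrix is determined by a counter of $O(\nu)$ bits and by one coefficient of $\Gamma S$, whose position depends only on the iteration number. The product of the matrices for $u$ consecutive iterations is thus determined by the counter and $O(u)$ fixed coefficients of $(\Gamma S,\Gamma^*S)$. It is found by solving two such problems of size $u/2$ and forming $O(1)$ products of degree $O(u)$. The schedule does not depend on the data. The cost obeys $Q(u)\le2Q(u/2)+O((u\nu)^{4/3}+u^{1.303}\nu^{8/3})$ and $Q(1)=O(\nu^4)$, so $Q(2t)=O((t\nu)^{4/3})$.

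(a) If $m\le2t$, let the sketch be the list itself. Otherwise cut each word into $\lceil w/\nu\rceil$ field elements. This produces $\lceil w/\nu\rceil$ rows $(y_0,\dots,y_{m-1})\in\mathbb F^m$, which we process in turn. The sketch of a row consists of the sums $\sum_iy_i\alpha^{ij}$ for $0\le j<2t$.

Divide the row into runs of $t$ elements. Gather each run into $O(t\nu)$ consecutive nodes and compute its contribution to the sums, which is an evaluation on a geometric progression. Then add the contributions along a binary tree. At height $i$ of this tree, $O(m/(2^it))$ packets of $O(t\nu)$ bits move within intervals of length $O(2^itL)$. The cost for the row is
\[
O\Big(\sum_{i\ge0}2^{-i}m\nu\,(2^itL)^{1/3}\Big)=O\left(m\nu(tL)^{1/3}\right).
\]

To correct a copy, subtract the sketch from that of the copy, obtaining the syndrome polynomial $S$ of the errors. Compute the locator $\Gamma$ and the polynomial $\Psi=\Gamma S\bmod X^{2t}$, and send both down the binary tree. Each run evaluates $\Gamma$, $\Gamma'$ and $\Psi$ at its points $\alpha^{-i}$. The error at position $i$ is $\alpha^i\Psi(\alpha^{-i})/\Gamma'(\alpha^{-i})$ if $\Gamma(\alpha^{-i})=0$, and is zero otherwise \cite{Blahut}. The same cost bound applies.

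(b) Multiply each row, viewed as a polynomial, by $g(X)=\prod_{0\le j<2t}(X-\alpha^j)$. The product has length $3t$ and sketch zero. Correct it as in (a), and multiply by the fixed polynomial $g^{-1}\bmod X^t$, keeping the lowest $t$ coefficients.
\end{IEEEproof}

Long codes will be assembled from pieces of the following kind.

\begin{defn}
For $\xi\ge1$, a \emph{$(\Lambda,\xi)$-component} is a code of length $n=\Theta(\xi\Lambda)$ with at least $Cn-O(n\xi^{-\tau})$ message bits and error probability at most $e^{-\Lambda}$, whose encoder and decoder have $O(n)$ nodes and energy $O(n\Lambda^{1/3})$. The implied constants must not depend on $\Lambda$ or $\xi$.
\end{defn}

\section{Circuits for the Erasure Channel}\label{sec:bec}

Each use of Lemma~\ref{lem:kernel} loses a factor $c_\rho$. On the BEC large kernels are easy to decode, so we can reach size $\Lambda$ in a bounded number of levels.

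\begin{prop}\label{prop:bec}
On the BEC, $(\Lambda,\xi)$-components exist for all sufficiently large $\Lambda$ and all $\xi\ge1$ with $\ln\xi\le\Lambda$.
\end{prop}
\begin{IEEEproof}
\emph{The code.} The root is a uniform input bit together with its channel output. Use kernels of size $\ell_1=\lceil\Lambda^{1/12}\rceil$ on the first twelve levels and of size $\ell$ afterwards. Let $J$ be least with $\ell^J\ge\xi$, and put
\[
N_0=\ell_1^{12}=\Theta(\Lambda),\qquad n=N_0\ell^J,\qquad\theta=e^{-3\Lambda}.
\]
Split a vertex unless $h(v)\le\theta$ or $N_v=n$. Leaves with $H(v)\le\theta$ carry the message. All other leaf columns are set to zero.

\emph{Rate.} By Lemma~\ref{lem:kernel}, the sum of $\Phi(v)/N_v$ over the vertices of size $N_0\ell^j$ is $O(N_0^{-\rho}\ell^{-\sigma j})$. A vertex with $h(v)>\theta$ has $\Phi(v)>(3\Lambda)^{-\rho}$. Hence
\begin{equation}
\sum_{v:\ N_v=N_0\ell^j,\ h(v)>\theta}\frac1{N_v}=O(\ell^{-\sigma j}).\label{eq:becmass}
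\end{equation}
By (\ref{eq:conserve}), the rate is at least $C-\theta-O(\ell^{-\sigma J})=C-O(\xi^{-\tau})$.

\emph{Error probability.} Suppose some bits of a group are known and the others are independent and uniform. Given any earlier kernel outputs, the next output is either determined or uniform. Which case occurs depends only on the positions of the unknown bits. By induction, every estimate lies in $\{0,\frac12,1\}$, and whatever codeword is sent, an entry of $v$ is undetermined under genie-aided decoding with probability $H(v)$. Successive cancellation therefore fails with probability at most $n\theta\le e^{-\Lambda}$.

\emph{Energy.} Give each group of entries a \emph{station} inside the block that the group covers. The station holds the estimates of the group and the values assigned to its children. On the first twelve levels it occupies the first $\ell_1$ nodes of the block. On later levels it has $O(1)$ cells. Only one vertex per level is active at any time, so Lemma~\ref{lem:layout}(c) provides room for the later stations and for the message bits.

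Consider an entry of a non-root vertex $v$. Its estimate is computed at the parent's station and sent to the place where the entry is kept. One bit later returns. The transfers cost $O(N_v^{1/3})$. On the first twelve levels, the estimate is found by Gaussian elimination with $O(\ell_1^3)$ gates, at cost $O(\ell_1^4)=O(\Lambda^{1/3})$. On later levels it takes $O(1)$ gates. Applying the inverse kernels costs no more.

Each of the first twelve levels therefore costs $O(n\Lambda^{1/3})$. By (\ref{eq:becmass}), the remaining levels cost
\[
O\Big(\sum_{j\ge0}n\ell^{-\sigma j}(\Lambda\ell^{j+1})^{1/3}\Big)=O(n\Lambda^{1/3}),
\]
because $\sigma>1/3$. The encoder makes the same traversal and applies only the inverse kernels.
\end{IEEEproof}

\section{Circuits for General Channels}\label{sec:dmc}

Two obstacles arise on a general channel. We have no efficient decoder for large kernels, and estimates now have many bits. We therefore use only kernels of size $\ell$, and we do most of the work inside short blocks of length $M$, a small power of $\Lambda$. A first decoding phase recovers all but a few of these blocks.

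Repairing the remaining blocks with a single sketch would move too many bits too far. A second phase instead repairs a sequence of longer and longer hashes of the blocks. Each repair reduces the number of wrong blocks, so the next, longer hash travels a shorter distance.

\begin{prop}\label{prop:dmc}
For every DMC there is a constant $a>0$ such that $(\Lambda,\xi)$-components exist for all sufficiently large $\Lambda$ and all $\xi\ge1$ with $\ln\xi\le\Lambda^a$.
\end{prop}

The proof occupies the rest of this section.

\subsection{The Underlying Code}

Round $\Lambda$ and $\xi$ up to powers of $\ell$. Put
\[
n=\xi\Lambda,\qquad\lambda=\ln n,\qquad r=\log_2n,\qquad\theta=n^{-3}.
\]
Let $M=\ell^D$ be the largest power of $\ell$ not exceeding $\Lambda^\gamma$. We write $\poly(M)$ for a bound $O(M^c)$ in which $c$ does not depend on $\gamma$ or $a$. Choose $\gamma\le1/3$ so small that each of the finitely many such bounds below is $O(\Lambda^{1/3})$. Since $\lambda=O(\Lambda^a)$, we can then choose $a$ so that, for large $\Lambda$,
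\begin{equation}
\lambda^5\le M^{\sigma-\tau},\qquad(r+4)^{50}\le\Lambda/M.\label{eq:params}
\end{equation}
Lemma~\ref{lem:rs} will always be used with $\nu=r+4$ and $t\ge\Lambda/M$.

Let $\mathcal X$ be the input alphabet. Divide $[0,1)$ into intervals whose lengths form a capacity-achieving distribution. For independent uniform bits $B_1,\dots,B_r$, let $X$ be the letter whose interval contains $\sum_iB_i2^{-i}$, and let $Y$ be the channel output. Each letter has probability within $2^{-r}$ of its optimal value, so $I(X;Y)\ge C-O(n^{-1/2})$.

We use $r$ roots $R_i=(B_i,(Y,B^{i-1}))$, decoded in order. At most $|\mathcal X|$ prefixes of each length fail to determine $X$. Hence
\begin{equation}
\sum_{i=1}^r(1-H(R_i))=I(X;Y),\qquad 1-H(R_i)\le|\mathcal X|\,2^{1-i}.\label{eq:roots}
\end{equation}
Fix a kernel of size $\ell$ for every root and every descendant. By Lemma~\ref{lem:kernel}, for each root and each $\eta\le1/2$,
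\begin{equation}
\#\{v:\ N_v=N,\ h(v)>\eta\}=O\left(N^{1-\sigma}\ln(1/\eta)\right).\label{eq:count}
\end{equation}

Call $v$ \emph{good} if $H(v)\le\theta$, \emph{bad} if $H(v)\ge1-\theta$, and \emph{middle} otherwise. To form the \emph{main forest}, split every vertex of depth less than $D$. From depth $D$ on, split only middle vertices of size less than $N_*=\max\{M,\xi\}$. Good leaves carry the message. They are \emph{shallow} if their depth is $D$, and \emph{deep} otherwise. All other leaves are \emph{frozen}.

By (\ref{eq:count}), for each size $N\ge M$ the main forest has
\begin{equation}
O(\lambda^2N^{1-\sigma})\label{eq:deepcount}
\end{equation}
vertices of size $N$ that are middle or lie below depth $D$. By (\ref{eq:conserve}), (\ref{eq:params}) and (\ref{eq:roots}), the number of message bits is at least
\begin{equation}
n\left(I(X;Y)-r\theta-O(\lambda^2N_*^{-\sigma})\right)\ge Cn-O(n\xi^{-\tau}).\label{eq:rate}
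\end{equation}

The frozen bits are constants built into both circuits, and the energy will not depend on their values. In the analysis we draw them uniformly at random, which makes the $n$ copies of $(B^r,Y)$ independent. At the end we fix values for which the error probability is at most its average.

The \emph{state} $z$ of an $M$-block consists of its entries at the good and middle vertices of depth $D$. It has $O(M)$ bits: there are $O(M)$ good vertices by (\ref{eq:conserve}) and (\ref{eq:roots}), and $O(M^{1-\tau})$ middle ones by (\ref{eq:params}) and (\ref{eq:deepcount}). Together with the frozen entries of the bad vertices of depth $D$, the state determines the channel inputs of the block.

\subsection{Decoding Within a Block}

\begin{lem}\label{lem:precision}
Estimates can be kept to $O(\lambda)$ bits in such a way that, for every $v$ with $N_v\le n$, a genie-aided decision at $v$ is wrong with probability at most $H(v)/2+n^{-3}$. An estimate at a root takes $\lambda^{O(1)}$ gates. Any other estimate takes $O(\lambda^2)$ gates, given those of its parent.
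\end{lem}
\begin{IEEEproof}
Round every estimate to a multiple of $n^{-8}$. The posterior at $R_i$ equals $1/2$ except for at most $|\mathcal X|$ prefixes, so it is read from a small table. At other vertices we apply Bayes' rule to the product distribution $\hat P$ defined by the $\ell$ parent estimates, returning $1/2$ if the conditioning event has $\hat P$-probability zero. This takes a constant number of arithmetic operations on $O(\lambda)$-bit numbers.

Let $e_v$ be the expected absolute difference between the genie-aided estimate and the true posterior at $v$. Let $P$ be the product distribution defined by the true parent posteriors. Summing over values $u$ of $U^{i-1}$,
\[
\sum_uP(u)\left|P(U_i=1\mid u)-\hat P(U_i=1\mid u)\right|\le\sum_u\left(|P(u,1)-\hat P(u,1)|+|P(u)-\hat P(u)|\right)\le2\|P-\hat P\|_1 .
\]
Since $\E\|P-\hat P\|_1\le2\ell e_v$, a child of $v$ has error at most $4\ell e_v+n^{-8}$. At depth $d$ with $\ell^d\le n$, this gives $e_v\le(5\ell)^dn^{-8}\le n^{-4}$. If $q$ is the true posterior, the decision is wrong with probability at most $\E\min\{q,1-q\}+2e_v\le H(v)/2+n^{-3}$.
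\end{IEEEproof}

Let $J$ be the largest integer with $\ell^J\le M/(2\lambda)$.

\begin{lem}\label{lem:graded}
For each $0\le j\le J$, an $M$-block has a hash $g_j(z)$ of $w_j=\Theta(M\ell^{-\tau j})$ bits, such that $z$ can be recovered from $g_j(z)$ and the block's channel outputs with failure probability at most $e^{-M/\ell^j}$. Hashing and recovery use circuits of size $\poly(M)$, which may use the block's entries at the bad vertices of depth $D$. Moreover, $g_0(z)=z$.
\end{lem}
\begin{IEEEproof}
Let $j\ge1$, $N=\ell^j$, $\eta=1/(3N)$ and $t=3M/N$. Form a smaller forest with the same roots and kernels, splitting $v$ unless $h(v)\le\eta$ or $N_v=N$. Call a leaf of this forest \emph{reliable} if $H(v)\le\eta$. The hash has two parts:
\begin{enumerate}
\item for each reliable leaf, the syndrome from Lemma~\ref{lem:expander}, correcting $t$ errors, of its entries in the block;
\item all bits of $z$ at vertices that descend from the other leaves.
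\end{enumerate}

We count these bits. Call $R_i$ \emph{active} if $|\mathcal X|2^{1-i}>\eta$. There are $O(j)$ active roots, and the other roots are unreliable leaves. By (\ref{eq:count}), the trees of the active roots have $O(j^2N^{1-\sigma})$ vertices in all. Part 1 therefore has $O(j^3MN^{-\sigma})$ bits. Leaves with $h(v)>\eta$ have size $N$, so they contribute $O(j^2MN^{-\sigma})$ bits to Part 2.

The remaining leaves have $1-H(v)\le\eta$. By (\ref{eq:roots}), the sum of $(1-H(v))/N_v$ over them is $O(j\eta)$. By (\ref{eq:chain}), they have $O(j\eta M)$ good descendants at depth $D$. Finally, there are only $O(M^{1-\tau})$ middle vertices of depth $D$. Since $\tau<\sigma$ and $N\le M$, the total is $O(MN^{-\tau})$. We pad with zeros if necessary.

To recover $z$, first use Part 2 and the bad entries to compute all entries in the block at the unreliable leaves. Then run successive cancellation on the smaller forest within the block, correcting the decisions at each reliable leaf by its syndrome. This succeeds unless some reliable leaf has more than $t$ genie-aided errors. A leaf has at most $M$ entries in the block. By Lemma~\ref{lem:precision} they are wrong independently, each with probability at most $\eta$. More than $t$ errors thus occur with probability at most $(eM\eta/t)^t\le e^{-t}$. There are at most $n^2$ leaves and $M/N\ge\lambda$, so the failure probability is at most $n^2e^{-3M/N}\le e^{-M/N}$.
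\end{IEEEproof}

\subsection{The Encoder and Decoder}

Put $t_j=4\Lambda\ell^j/M$. The encoder applies the inverse kernels of the main forest and transmits the resulting $n$ channel inputs. It also computes two families of sketches by Lemma~\ref{lem:rs}(a).
\begin{enumerate}
\item For each deep leaf $v$, a sketch of its column correcting $\Lambda$ errors. Here each entry is padded to $w=\nu$ bits, and $L=N_v$.
\item For each $0\le j\le J$, a sketch of the list of the $n/M$ hashes $g_j(z)$, correcting $t_{j+1}$ errors. Here $w=w_j$ and $L=M$.
\end{enumerate}
Deep leaves exist only if $\xi>M$. By (\ref{eq:params}) and (\ref{eq:deepcount}), the first family then has $O(\Lambda\lambda^3\xi^{1-\sigma})=O(n\xi^{-\tau})$ bits. The number of bits in the second family is
\[
O\Big(\sum_jw_j\min\{n/M,\,t_{j+1}\}\Big)=O\Big(n\sum_j\ell^{-\tau j}\min\{1,\ell^j/\xi\}\Big)=O(n\xi^{-\tau}).
\]

The sketches are sent in an \emph{appendix} at constant rate. Cut them into words of $M$ bits, and encode each group of $t_0$ words by Lemma~\ref{lem:rs}(b). Send each resulting word with a code of length $O(M)$ that has maximal error probability at most $e^{-M}$ and encoding and decoding circuits of size $\poly(M)$. Concatenated codes have these properties on every DMC with $C>0$ \cite{Forney}. The appendix takes $O(n\xi^{-\tau}+\Lambda)=O(n\xi^{-\tau})$ channel uses. With (\ref{eq:rate}), this gives the length and rate required of a component.

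The decoder recovers the sketches from the appendix and then works in two phases.

\emph{Phase 1.} Run successive cancellation on the main forest. At a frozen leaf use the known values. At a deep leaf correct the decisions by the sketch of that leaf. At a shallow leaf accept the decisions without correction. This produces a tentative state for every $M$-block.

\emph{Phase 2.} For $j=J,J-1,\dots,0$, apply $g_j$ to every tentative state and correct the resulting list by its sketch. Then replace every tentative state by the one that Lemma~\ref{lem:graded} recovers from the corrected hash.

The output consists of the deep columns from Phase 1 and the shallow entries of the final states.

\subsection{Error Probability}

If independent events have probabilities summing to at most $s\le1$, then more than $y$ of them occur with probability at most $s^y$. Call an $M$-block \emph{faulty} if it contains a genie-aided error at a shallow leaf. Each of the following events has probability at most $e^{-2\Lambda}$.
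\begin{enumerate}
\item More than $2\Lambda/\lambda$ blocks are faulty. By Lemma~\ref{lem:precision} we may take $s=1/n$, since $2rn\cdot n^{-3}\le1/n$.
\item A given deep leaf has more than $2\Lambda/\lambda$ genie-aided errors. Again $s=1/n$.
\item For a given $1\le j\le J$, recovery from the true hash $g_j$ fails in more than $t_j$ blocks. Here $s=ne^{-M/\ell^j}\le e^{-M/(2\ell^j)}$.
\item More than $t_0$ words of the appendix are received wrongly. Here $s=O(n)e^{-M}\le e^{-M/2}$.
\end{enumerate}
There are $O(n^2)$ such events and $\lambda=o(\Lambda)$. Their union has probability at most $e^{-\Lambda}$. Suppose none occurs, so that in particular the sketches are recovered.

We claim that Phase 1 assigns every deep column correctly, and every shallow entry outside the faulty blocks. We use induction over the leaves in decoding order. A completed vertex of depth at least $D$, other than a shallow leaf, is determined by deep and frozen leaves, so it is correct everywhere. A completed vertex of smaller depth is determined in each $M$-block by the depth-$D$ entries of that block, so it is correct outside the faulty blocks.

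It follows that an entry of the current leaf receives its genie-aided decision unless its block contains a faulty $M$-block. For a shallow leaf this proves the claim. For a deep leaf, each faulty block affects at most one entry. There are thus at most $4\Lambda/\lambda\le\Lambda$ errors, and the sketch corrects them.

After Phase 1, at most $2\Lambda/\lambda\le t_{J+1}$ states are wrong. If at most $t_{j+1}$ states are wrong before step $j$ of Phase 2, the sketch restores all the hashes $g_j$, and at most $t_j$ states are wrong afterwards. Since $g_0(z)=z$, step $0$ restores every state. The message is therefore decoded correctly.

\subsection{Energy}

There are four contributions, and each bound applies to both circuits.

\emph{Work inside the $M$-blocks.} A block stores $O(M)$ bits: its channel symbols, its state and one hash. Estimates and values at depth less than $D$ are not stored. They are recomputed from these bits in scratch cells whenever an estimate at depth $D$ is needed. This work, the computation of the channel inputs, and all uses of Lemma~\ref{lem:graded} cost $\poly(M)$ per block by Lemma~\ref{lem:layout}(b). The total is $O(n\Lambda^{1/3})$ by the choice of $\gamma$.

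\emph{Vertices below depth $D$.} One vertex per level is active at a time, and it needs $O(\lambda)$ cells per entry. Since $\sum_{N\ge M}\lambda/N=O(1)$, where $N$ runs over powers of $\ell$, Lemma~\ref{lem:layout}(c) provides the space. For a vertex of size $N$, successive cancellation costs $O(\lambda^3N^{1/3})$ per entry, and a sketch costs $O(\lambda(\Lambda N)^{1/3})$ per entry. By (\ref{eq:params}) and (\ref{eq:deepcount}), the total is
\[
O\Big(\sum_{N\ge M}\lambda^2N^{1-\sigma}\cdot\frac nN\cdot\lambda^3(\Lambda N)^{1/3}\Big)=O\Big(n\Lambda^{1/3}\sum_{N\ge M}N^{1/3-\tau}\Big)=O(n\Lambda^{1/3}).
\]

\emph{Sketches of the hashes.} By Lemma~\ref{lem:rs}(a), these cost
\begin{equation}
O\Big(\sum_{j=0}^J\frac nM\,w_j\,(t_{j+1}M)^{1/3}\Big)=O\Big(n\Lambda^{1/3}\sum_{j\ge0}\ell^{(1/3-\tau)j}\Big)=O(n\Lambda^{1/3}).\label{eq:series}
\end{equation}

\emph{The appendix.} Moving all sketch bits to or from the appendix, across an interval of length $O(n)$, costs $O(n\xi^{-\tau}(\xi\Lambda)^{1/3})=O(n\Lambda^{1/3})$. Encoding or decoding the appendix costs $O(\Lambda^{1/3})+\poly(M)$ per channel use.

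All of this takes place within $O(n)$ nodes. The proof of Proposition~\ref{prop:dmc} is complete. \hfill\IEEEQED

\section{Main Results}\label{sec:main}

\subsection{Upper and Lower Bounds}

\begin{thm}\label{thm:upper}
For every DMC and every $\mu>2$ there are constants $K,\kappa$ such that the following holds. Let $\delta,p\in(0,\frac12]$ and $n\ge K\delta^{-\mu}\ln(n/p)$. Then there is a code of length $n$, rate at least $C-\delta$ and block error probability at most $p$, whose encoder and decoder each have $O(n)$ nodes and energy
\[
\beta\le Kn\left(\ln^{1/3}(n/p)+\ln^\kappa(1/\delta)\right).
\]
On the BEC the term $\ln^\kappa(1/\delta)$ may be omitted.
\end{thm}
\begin{IEEEproof}
Take $a$ from Proposition~\ref{prop:dmc}, or $a=1$ on the BEC. Let $\Lambda_0$ be large enough for the relevant proposition, and suppose components have length between $c_1\xi\Lambda$ and $c_2\xi\Lambda$. For a large constant $K_1$, put
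\[
\xi_0=(K_1/\delta)^{1/\tau},\qquad\Lambda=\max\left\{\Lambda_0,\ \ln(n/p),\ (\ln\xi_0)^{1/a}\right\}.
\]
Since $1/\tau<\mu$, we have $n\ge\xi_0\Lambda$ once $K$ is large in terms of $K_1$.

Place components side by side as follows. While the number $m$ of unassigned channel uses is at least $c_2\Lambda$, add a component with $\xi=\min\{\xi_0,m/(c_2\Lambda)\}$. Send a fixed letter on the channel uses left over.

The components with $\xi=\xi_0$ fall short of capacity by $O(n\xi_0^{-\tau})$ bits in total. Each of the others takes at least a fraction $c_1/c_2$ of what remains. Their values of $\xi$ thus decrease geometrically, and they lose $O(\Lambda\xi_0^{1-\tau})$ bits in total. The leftover uses lose $O(\Lambda)$ bits. The whole loss is $O(n\xi_0^{-\tau})=O(\delta n/K_1)$, which is at most $\delta n$ for large $K_1$.

There are at most $n$ components, so the error probability is at most $ne^{-\Lambda}\le p$. The energy is $O(n\Lambda^{1/3})$, which gives the bound with $\kappa=1/(3a)$. On the BEC, $\kappa=1/3$ and $n\ge1/\delta$, so the first term absorbs the second.
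\end{IEEEproof}

The lower bound follows the cutting arguments of \cite{Grover,BK}. As in \cite{BK15}, it uses the independence of the noise in different cubes.

\begin{thm}\label{thm:lower}
Suppose some channel output has probability at least $\epsilon>0$ under every input. Let a code with $k\ge1$ message bits have block error probability at most $p\le1/4$. Then its encoder and its decoder each have energy
\[
\beta\ge\frac k8\left[\left(\frac{\ln(k/(8p))}{\ln(e/\epsilon)}\right)^{1/3}-1\right].
\]
\end{thm}
\begin{IEEEproof}
We may regard each channel use as \emph{erased} with probability $\epsilon$, independently of the input, in which case it produces the common output. Let $L=\lfloor8\beta/k\rfloor+1$, and divide $\mathbb Z^3$ into cubes of $L^3$ points with a uniformly random offset. A step of length $y$ joins different cubes with probability at most $2y/L$. For some offset, therefore, at most $k/4$ steps do so.

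Let cube $i$ contain $k_i$ message bits, and let $b_i$ steps have exactly one end in it. Then $\sum_i(k_i-b_i)\ge k/2$. Hence at least $k/(2L^3)$ cubes have $b_i<k_i$. Condition on an erasure pattern that erases all channel symbols located in one such cube.

If the circuit is the decoder, the outputs in this cube take at most $2^{b_i}$ values. If it is the encoder, fix the message bits outside the cube. The received word then depends on the other $k_i$ bits only through the at most $b_i$ bits that leave the cube. In both cases these $k_i$ uniform bits are decoded correctly with probability at most $2^{b_i-k_i}\le1/2$.

Cubes are wholly erased independently, each with probability at least $\epsilon^{L^3}$. So $2p\ge1-e^{-u}$, where $u=k\epsilon^{L^3}/(2L^3)$. Since $p\le1/4$, this implies $u\le4p$. Thus $k/(8p)\le L^3\epsilon^{-L^3}\le(e/\epsilon)^{L^3}$, and $L\le8\beta/k+1$ gives the result.
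\end{IEEEproof}

\subsection{Scaling Rules}

\begin{cor}\label{cor:tight}
Consider a DMC with an output reachable from every input. Let $\delta\le\min\{C,1\}/2$, $p\le1/4$ and $n\ge K\delta^{-\mu}\ln(n/p)$, with $K$ sufficiently large. Unless the channel is a BEC, assume also that $\ln(n/p)\ge\ln^{3\kappa}(1/\delta)$. Among codes of length $n$, rate at least $C-\delta$ and error probability at most $p$, the least encoding energy, the least decoding energy and the least total energy are all
\[
\Theta\left(n\ln^{1/3}(n/p)\right),
\]
with constants independent of $\delta$, $p$ and $n$.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $k\ge Cn/2$ and $n\ge K$.
\end{IEEEproof}

Following \cite{BK}, call a sequence of codes an \emph{$f(n)$-coding scheme} if its error probability at length $n$ is eventually below $f(n)$.

\begin{cor}
Let $0<f(n)\le1/4$ with $\ln(1/f(n))=o(n)$. Every DMC has an $f(n)$-coding scheme whose rate tends to $C$ and whose encoders and decoders have energy $O(n\ln^{1/3}(n/f(n)))$. In particular, polynomially small error probability is attained with energy $O(n\ln^{1/3}n)$. These orders are optimal if some output is reachable from every input.
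\end{cor}
\begin{IEEEproof}
Put $p=f(n)/2$ and $\Lambda=\ln(n/p)$. Apply Theorem~\ref{thm:upper} with $\delta=\max\{(K\Lambda/n)^{1/\mu},\exp(-\Lambda^{1/(3\kappa)})\}$, which tends to zero. Optimality follows from Theorem~\ref{thm:lower}.
\end{IEEEproof}

\begin{cor}
Consider a BEC with erasure probability in $(0,1)$, and let $\delta$ and $p$ be sufficiently small. Over codes of all lengths with rate at least $C-\delta$ and error probability at most $p$, the least encoding, decoding or total energy per message bit is $\Theta\left(\ln^{1/3}\frac1{\delta p}\right)$.
\end{cor}
\begin{IEEEproof}
For the upper bound take $\mu=3$ and $n=\lceil4K^2\delta^{-6}/p\rceil$. This length satisfies the condition of Theorem~\ref{thm:upper}, because $\ln y\le2\sqrt y$.

For the lower bound, suppose first that $n\le1/\delta$. Then $k\ge\max\{1,Cn-1\}$. The probability that fewer than $\max\{1,Cn-1\}$ symbols escape erasure is positive for every $n$ and tends to $1/2$, so it is bounded below by a positive constant. On that event decoding fails with probability at least $1/2$, which is impossible for small $p$. Hence $n>1/\delta$ and $k\ge C/(2\delta)$, and Theorem~\ref{thm:lower} applies.
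\end{IEEEproof}

\section{Limitations of Results}\label{sec:limits}

On channels other than the BEC, our bounds need not match when $\ln(n/p)<\ln^{3\kappa}(1/\delta)$. In that range Theorem~\ref{thm:upper} gives only a polylogarithmic energy per bit. The lower bound also needs a hypothesis on the channel, since a noiseless channel requires no coding.

As in \cite{Grover,BK}, the model charges for moving bits. It does not charge for holding them or for storing the schedule. Our circuits rely on this: most nodes are idle most of the time. We prove no bound on latency, or on the product of volume and time.

The kernels, expanders and frozen values are shown to exist by averaging, and we give no efficient procedure for finding them. The constants are large, so the theorems describe scaling and not a practical design.

\section{Future Work}\label{sec:future}

The first question is whether the term $\ln^\kappa(1/\delta)$ can be removed on every channel. Our decoder handles estimates of order $\ln(1/\delta)$ bits, which the erasure decoder does not need. If that precision is unavoidable, then near capacity the binary symmetric channel may cost more energy to decode than the erasure channel.

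A second question is whether energy $O(n\ln^{1/3}(n/p))$ is attainable near capacity when every node is charged in every clock cycle, as in Thompson's model. That would call for a far more parallel decoder than successive cancellation.

Finally, the series in (\ref{eq:series}) converges because $\tau$ can be chosen between $1/3$ and $1/2$. In the plane the exponent $1/3$ becomes $1/2$ and there is no such choice. Determining planar decoding energy near capacity to within a constant factor will require a different argument.

\end{document}
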